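# When an ensemble of online perceptrons changes the exponent of the learning curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an odd number $K\ge3$ of students that learn a teacher by the perceptron rule from one common stream of noiseless examples. They differ only in their random initial weights. The inputs are Gaussian in the directions orthogonal to the teacher, and we vary the law of their distance $v$ from the teacher's boundary.

First, let the dimension $N\ge3$ be fixed, and let $v$ have a density of order $v^{\beta-1}$ near zero. Almost surely, each student and the weight mean make $m^{\gamma+o(1)}$ mistakes in $m$ steps, with an explicit $\gamma$. The majority vote has the same exponent if $\beta<N-1$. If $\beta>N-1$, its exponent is strictly smaller already for three students, and is at most $\gamma/(N-1)+o(1)$ as $K\to\infty$.

Second, let $N\to\infty$ at fixed $t=m/N$, and then let $t\to\infty$. If $v$ is bounded away from zero, the generalization errors of one student, the majority vote and the weight mean are $t^{-1+o(1)}$, $t^{-(K+1)/2+o(1)}$ and $t^{-K+o(1)}$. Thus variety that comes from initial conditions alone can change the order of learning.

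## I. INTRODUCTION

An ensemble combines several learning machines, called students, into one predictor. The simplest way to build one is to give all students the same examples in the same order and to vary only their initial weights. Experiments show that this already produces substantially different networks [1, 2]. A basic theoretical question is whether this variety can improve the exponent of the learning curve, or only its prefactor.

Ensembles of linear students were analyzed by Krogh and Sollich [3] for batch learning and by Hara and Okada [4] for online learning. Urbanczik [5] treated large ensembles of nonlinear perceptrons with Gaussian inputs. He found that the ensemble reduces the error of the perceptron rule by a factor $\sqrt2$. He also showed that a single student with a suitably transformed rule can imitate the ensemble.

Miyoshi, Hara and Okada [6] treated finite $K$. They compared the majority vote with the weight mean for Hebbian, perceptron and AdaTron learning, and traced the benefit of each rule to its ability to maintain variety among students. Their calculations and simulations led to two further conclusions. The ensemble has the same asymptotic order as a single student, and the weight mean is better than the majority vote.

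The inputs in [5, 6] are Gaussian, so they are densest on the teacher's boundary. Inputs that are non-Gaussian along the teacher are a standard model of structured data [7]. To our knowledge, the effect of such structure on the exponents of an ensemble has not been determined.

We address this question for the unmodified perceptron rule. First, we derive estimates for one student and for a pair of students in fixed dimension. Next, we derive the order parameter equations for a general law of $v$. From these we obtain two results.

- In fixed dimension $N\ge3$, with margin density of order $v^{\beta-1}$, there is a threshold at $\beta=N-1$. Below it, the ensemble does not change the exponent of the number of mistakes. Above it, the majority vote improves the exponent and the weight mean does not (Theorem 1).
- In the thermodynamic limit, power-law margins permit only a bounded gain. A hard margin multiplies the exponent of the generalization error by $K$ for the weight mean and by $(K+1)/2$ for the vote (Theorem 2).

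For the perceptron rule, this proves the first conclusion of [6] for Gaussian inputs. It also shows that each of the two conclusions can fail by a power of the number of examples when the inputs avoid the boundary.

## II. MODEL

The teacher is a unit vector $B\in\mathbb R^N$, and $n=N-1$. An input $x$ has label $\operatorname{sgn}(B\cdot x)$. Write
$$
z=\operatorname{sgn}(B\cdot x)\,x=vB+\xi,\qquad v>0,\quad \xi\perp B .
$$
Under the *reference law*, $\xi$ is a standard Gaussian vector in $B^\perp$, and the margin $v$ is independent of $\xi$. The margin has distribution function $F$ and satisfies $\mathbb E e^{v}<\infty$.

There are $K$ students, with $K\ge3$ odd. Their initial weights $J_k^0\sim\mathcal N(0,NI)$ are independent of each other and of the examples. The examples $z^0,z^1,\dots$ are independent and identically distributed, and all students receive the same ones. The update is
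$$
J_k^{m+1}=J_k^m+z^m\,\mathbf 1\{J_k^m\cdot z^m<0\}. \tag{1}
$$
When $v$ is half-normal, this is the perceptron learning of [6], with inputs and weights multiplied by $\sqrt N$.

Student $k$ *errs* when $J_k\cdot z<0$. The *weight mean* (WM) errs when $\sum_kJ_k\cdot z<0$. The *majority vote* (MV) errs when at least $j=(K+1)/2$ students err. The generalization error of a predictor is its conditional probability of erring on the next example. The numbers of mistakes in the first $m$ steps are $M_k(m)$, $M_{\rm WM}(m)$ and $M_{\rm MV}(m)$.

Decompose $J_k=l_kB+w_k$ with $w_k\perp B$. When $l_k>0$, put $\theta_k=|w_k|/l_k$. Under the reference law, the generalization error of student $k$ is $\epsilon(\theta_k)$, where
$$
\epsilon(\theta)=\mathbb E\,\Phi(-v/\theta).
$$
Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

We consider two classes of margins.

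**(P) Power-law margin.** On $(0,1]$, $v$ has a density between two positive multiples of $v^{\beta-1}$, where $\beta>0$. Gaussian inputs have $\beta=1$.

**(T) Thin margin.** As $\theta\to0$, $-\log\epsilon(\theta)\sim c\,\theta^{-2\kappa}$ for some $c>0$ and $\kappa\in(0,1]$. A hard margin, meaning $\operatorname{ess\,inf}v>0$, gives $\kappa=1$. By Laplace's method, $-\log F(r)\sim c'r^{-p}$ as $r\to0$ gives $\kappa=p/(p+2)$.

In fixed dimension we allow more general inputs. The law of $z$ may have any density, relative to the reference law, that lies between two positive constants. Every probability estimate used there holds up to constant factors, so it is enough to verify it under the reference law.

## III. THEORY

In Secs. III A–III D we fix $N\ge3$, assume (P), and put
$$
\frac1\gamma=\frac\beta2+\max\Big(1,\frac\beta n\Big). \tag{2}
$$
The constants $c,C>0$ may change from line to line. They depend only on $N$ and the input law, unless a subscript indicates otherwise. Terms $o(1)$, and the meaning of "large $T$", may also depend on $K$.

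### A. Counting events

**Lemma 1.** Let $X_1,X_2,\dots\in[0,1]$ be adapted random variables. Let $I$ and $P$ denote corresponding partial sums of $X_i$ and of $\mathbb E[X_i\mid\text{past}]$. Outside an event of probability $2e^{-x}$, all partial sums satisfy
$$
I\le2P+x,\qquad P\le2I+2x .
$$

*Proof.* By convexity, $e^{I-(e-1)P}$ and $e^{(1-1/e)P-I}$ are supermartingales. Apply the maximal inequality to each. ∎

The phrase *by counting* refers to this lemma with $x=\log^2T$, where $T$ is a power of two. The Borel–Cantelli lemma then allows us to use it for polynomially many sequences at once, almost surely for all large $T$. In particular, the number of mistakes of a predictor has the same growth exponent as the sum of its generalization errors.

### B. One student

While $l\le0$, each step increases $l$ by at least $1/2$ with probability at least $c$. Since $l$ never decreases, all students eventually have $l>0$. We condition on the state at the first such step. From then on, a student errs with probability comparable to $\min(\theta,1)^\beta$.

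Put $s=-\xi\cdot w/|w|$, and let $\varphi_n$ be the standard Gaussian density on $B^\perp$. Under the reference law, the density of $\xi$ given a mistake is $\varphi_n(\xi)F(\theta s)/\epsilon(\theta)$. Hence this conditional density vanishes for $s\le0$, and for $s>0$ it lies between
$$
c\,\varphi_n(\xi)\min(s,1)^\beta\quad\text{and}\quad C\,\varphi_n(\xi)(1+s)^\beta . \tag{3}
$$
After the mistake, the student *lands* at $w'=w+\xi$. We use three consequences of (3).

(i) The landing density is at most $C$.

(ii) We have $\mathbb E e^{|w'|^2/4}\le\frac12e^{|w|^2/4}+C$. Indeed, $|w'|^2-|w|^2=-2|w|s+|\xi|^2$. By (3), $\mathbb E e^{-|w|s/2+|\xi|^2/4}$ is bounded, and it tends to zero as $|w|\to\infty$.

(iii) Call a student *ready* if $1/R\le|w|\le R$. By (i) and (ii), we can fix $R$ with the following property. A student that starts from $|w|\le\log T$ is ready with probability at least $0.99$ after any given number $i\ge\log^2T$ of mistakes. By (3), the landing density of a ready student is at least $c$ on the ball $|w'|\le1/(2R)$.

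**Lemma 2.** Almost surely,
$$
M_k(m)=m^{\gamma+o(1)},\qquad l_k=m^{\gamma/2+o(1)},\qquad |w_k|=O(\sqrt{\log m}).
$$

*Proof.* In this proof, $(l_i,w_i)$ is the state of one student after its $i$th mistake. By (ii) and Borel–Cantelli, $|w_i|\le3\sqrt{\log i}$ eventually. Apply (iii) to successive blocks of mistakes. For large $T$, every $\log^4T$ consecutive mistakes among the first $T$ then include one made when ready.

The example that causes a mistake has uniformly exponential tails. For $\xi$ this follows from (3). For $v$ it holds because $\Phi(-v/\theta)$ decreases in $v$. As in Novikoff's argument [8], a mistake increases $|J|^2$ by at most $|z|^2$. Therefore $l_i^2\le i^{1+o(1)}$.

Given a mistake, $v\ge\min(\theta,1)/2$ with probability at least $c$. For a ready student this increases $l^2$ by at least $c\min(1,l)$. By counting, $l_i^2=i^{1+o(1)}$.

The waiting time after mistake $i$ is geometric, with mean comparable to $(l_i/|w_i|)^\beta$ for large $i$. Eventually it is at most $\log^2i$ times its mean. For $p<n$, (i) gives $\mathbb E|w_i|^{-p}\le C_p$. By Markov's inequality along powers of two, almost surely
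$$
\sum_{i\le M}|w_i|^{-p}\le M^{1+o(1)} . \tag{4}
$$
If $\beta<n$, take $p=\beta$. Otherwise use $\sum|w_i|^{-\beta}\le(\sum|w_i|^{-p})^{\beta/p}$ and let $p\uparrow n$. In both cases, the first $M$ mistakes take at most $M^{1/\gamma+o(1)}$ steps.

Conversely, each waiting time exceeds half its mean with probability at least $c$. By counting, this happens for $M^{1-o(1)}$ indices in $(M/2,M]$. For any fixed $\eta>0$, by (iii), it also happens for at least one such index with $|w_i|\le M^{-1/n+\eta}$. These facts give the lower bounds $M^{\beta/2+1-o(1)}$ and $M^{\beta/2+\beta/n-o(1)}$ on the number of steps. ∎

### C. Two students

An *update* of a set of students is a step at which at least one of them errs. Given an update of a pair, (3) bounds the density of $\xi$ by $C\varphi_n(\xi)(1+|\xi|)^\beta$. For the whole ensemble, the same bound holds with a constant $C_K$.

The difference $D=w_1-w_2$ changes only when exactly one of the two students errs, and it then changes by $\pm\xi$. We call a maximal interval of constant $D$ a *run*. By the density bound,
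$$
\Pr(\text{an update of the pair starts a new run with }|D|<r\mid\text{past})\le Cr^n. \tag{5}
$$

**Lemma 3.** Let $T$ be a power of two and put $\Lambda=T^{\gamma/2}$. Almost surely, for large $T$, the following hold during the steps $T\le m\le3T$. They hold for all students, all pairs and all $r\in[1/T,1/(2R)]$.

(a) We have $l=\Lambda T^{o(1)}$, $|w|\le\log T$ and $|z|\le\log^2T$. A student makes at most $T^{\gamma+o(1)}$ mistakes, and any $T^{o(1)}$ consecutive ones include one made when ready.

(b) A student lands in $|w|<r$ at least once in any $r^{-n}T^{o(1)}$ consecutive mistakes. It does so at most $(1+T^\gamma r^n)T^{o(1)}$ times in total.

(c) At most $(1+T^\gamma r^n)T^{o(1)}$ runs have $|D|<r$. Every run contains at most $T^{\gamma/n+o(1)}$ updates.

*Proof.* Part (a) follows from Lemma 2 and its proof. Part (b) follows by counting from (i) and (iii), applied to dyadic $r$. The first claim of (c) follows in the same way from (5).

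Apply (5) to the $i$th update with $r=i^{-1/n-\eta}$. Borel–Cantelli shows that all runs up to step $3T$ have $|D|\ge T^{-\gamma/n-o(1)}$. It remains to show that such runs end soon enough. The idea that close learners are separated at a rate proportional to their angle also appears in [5, 9].

Suppose $\theta_2\le\theta_1$. By (a), $\theta_1\le1/2$. Let $\omega$ be the angle between $w_1$ and $w_2$. Under the reference law there are independent standard normal $g,g'$ such that

- student 1 errs when $v<\theta_1g$;
- student 2 errs when $v<\theta_2(g\cos\omega+g'\sin\omega)$.

On the event $\{1\le g\le2,\ g'\le-1\}$, the second threshold is at most $\theta_1(g-\sin\omega)$. By (P), student 1 errs alone with probability at least $c\,\theta_1^\beta\sin\omega$. An update has probability at most $C\theta_1^\beta$. So the next update ends the run with probability at least
$$
c\sin\omega=c\,\frac{|D|\operatorname{dist}(w_1,\mathbb RD)}{|w_1||w_2|}.
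$$
Since $n\ge2$, the density bound shows that, with probability at least $1/2$, an update either ends the run or leaves $\operatorname{dist}(w_1,\mathbb RD)\ge c$. Thus two successive updates end the run with probability at least $c|D|/\log^2T$. The second claim of (c) follows by counting. ∎

The convergence in Lemma 3 is almost sure, so its $o(1)$ terms can be taken deterministic. The first violation of (a)–(c) is then a stopping time. We stop all processes there, and the failure probabilities below refer to failures that occur before this time. Almost surely, no stopping occurs for large $T$. We call $[T,2T)$ an *epoch*.

### D. Exploration by one student

Now let $\beta>n$. Fix a small $\delta>0$, and put $Q(\alpha)=(\alpha\Lambda)^{-n}$. This is roughly the number of mistakes needed to find an angle below $\alpha$. Call $\alpha$ *admissible* if
$$
T^{\gamma/n+\delta}\le Q(\alpha)\le T^{\gamma-\delta}.
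$$
By (2), $Q(T^{-1/\beta})=T^\gamma$. Hence $\alpha^{-\beta}=o(T)$ for admissible $\alpha$.

**Lemma 4.** There are constants $b,W>0$ with the following property. Let $T$ be large and $\alpha$ admissible. Suppose a student has state $(l,w)$ with $\theta\ge\alpha$ at a step of the epoch, and put $X=\lceil b(\alpha l)^{-n}\rceil$. Outside an event of conditional probability $1/8$:

- the student makes its next $X$ mistakes within $W\alpha^{-\beta}$ steps;
- it has $\theta\ge\alpha/2$ until the last of them;
- at least $X/2$ of them are made when ready.

*Proof.* We have $X\log^4T=o(l^2)$. So the component along $B$ stays in $[l,2l]$ during these mistakes.

By (i), the probability of a landing in $|w|<\alpha l$ is at most $CX(\alpha l)^n\le2Cb$. Choose $b$ so that this is at most $1/24$.

The initial waiting time, together with the waiting times after landings outside this ball, has expectation at most
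$$
C\alpha^{-\beta}+CXl^\beta\int_{|w|\ge\alpha l}|w|^{-\beta}\,dw\le C\alpha^{-\beta}.
$$
Here we used $\beta>n$. For large $W$, this total exceeds $W\alpha^{-\beta}$ with probability at most $1/24$.

By (iii), the expected number of mistakes made when not ready is at most $\log^2T+1+X/100$. It exceeds $X/2$ with probability at most $1/24$. ∎

### E. Order parameters in the thermodynamic limit

Now assume the reference law, with any fixed $F$, and let $N\to\infty$ with $t=m/N$ fixed. The order parameters are $l_k/N$ and $w_k\cdot w_{k'}/N^2$. By symmetry, we look for limits of the form
$$
l_k/N\to a,\qquad |w_k|^2/N^2\to\sigma^2,\qquad w_k\cdot w_{k'}/N^2\to\rho\sigma^2\quad(k\ne k').
$$
The correlation $\rho$ measures the loss of variety.

Put $u=av/\sigma$ and $\epsilon=\mathbb E\Phi(-u)$. Let $\epsilon_2$ be the probability that two standard normal variables with correlation $\rho$ both exceed $u$, averaged over $v$. Averaging (1), as in [5, 6], gives
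$$
\dot a=\mathbb E[v\Phi(-u)],\qquad
\frac{d\sigma^2}{dt}=\epsilon-2\sigma\,\mathbb E\varphi(u),\qquad
\frac{d(\rho\sigma^2)}{dt}=\epsilon_2-2\rho\sigma\,\mathbb E\varphi(u).
$$
The initial condition is $(a,\sigma,\rho)=(0,1,0)$. The last two equations imply
$$
\dot\rho=\frac{\epsilon}{\sigma^2}\Big(\frac{\epsilon_2}{\epsilon}-\rho\Big). \tag{6}
$$
Thus $\rho$ relaxes toward the conditional probability that a mistake of one student is shared by another.

**Lemma 5.** The solution exists for all $t$. It satisfies $0<\sigma\le1$ and $0\le\rho\le\rho_*$, with an absolute constant $\rho_*<1$. The order parameters converge to it in probability, uniformly on bounded time intervals. As $t\to\infty$, $\theta=\sigma/a$ tends to zero, and it is eventually decreasing.

*Proof.* For $u\ge0$,
$$
\sqrt{2/\pi}\le\varphi(u)/\Phi(-u)\le1+u .
$$
The lower bound shows that $\sigma$ cannot exceed $1$. The upper bound shows that $\Phi(-u)-2\sigma\varphi(u)$ can be negative only when $\sigma(1+u)>1/2$. For $\sigma\le1/4$ this gives $d\sigma^2/dt\ge-2\sigma\varphi(1/(4\sigma))\ge-C\sigma^2$. So $\sigma$ stays positive.

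By (6), $\rho$ stays nonnegative. Write the second normal variable as $\rho g+\sqrt{1-\rho^2}\,g'$. Given $g>u\ge0$, the overshoot $g-u$ is stochastically dominated by a half-normal variable. Therefore
$$
1-\epsilon_2/\epsilon\ge\pi^{-1}\arctan\sqrt{1-\rho^2}.
$$
This makes $\dot\rho$ negative for $\rho$ near $1$, which gives $\rho_*$.

The Gram matrix of the $w_k/N$ is thus positive definite along the solution. Near such matrices, the one-step means of all the order parameters are $N^{-1}$ times locally Lipschitz functions, up to $O(N^{-2})$. Their one-step second moments are $O(N^{-2})$. Doob's inequality and Gronwall's inequality give the convergence; this is the usual self-averaging argument [10].

The function $a$ is increasing. If $a\to\infty$, then $\theta\le1/a\to0$. Otherwise, $\theta^2$ is uniformly continuous for $t\ge1$, and $\dot a=\mathbb E[v\Phi(-v/\theta)]$ is integrable. This again forces $\theta\to0$.

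Finally,
$$
-\frac{\dot\theta}{\theta}=\frac{\epsilon}{\sigma^2}\Big(aG(\theta)-\frac12\Big),\qquad
G(\theta)=\frac{\theta^2\,\mathbb E[v\Phi(-v/\theta)]+\theta\,\mathbb E\varphi(v/\theta)}{\epsilon(\theta)} . \tag{7}
$$
At a zero of $aG(\theta)-1/2$ we have $\dot\theta=0$, so its time derivative is $\dot aG>0$. It therefore changes sign at most once. Since $\theta\to0$, it is eventually positive. ∎

## IV. RESULT

### A. Conditions and statements

**Theorem 1 (fixed dimension).** Let $N\ge3$ and let $K\ge3$ be odd. Suppose the law of $z$ has a density bounded above and below by positive constants, relative to a reference law satisfying (P). Define $\gamma$ by (2). Almost surely, as $m\to\infty$:

(a) $M_k(m)=m^{\gamma+o(1)}$ for every $k$, and $M_{\rm WM}(m)=m^{\gamma+o(1)}$.

(b) If $\beta<N-1$, then $M_{\rm MV}(m)=m^{\gamma+o(1)}$.

(c) If $\beta>N-1$, then $M_{\rm MV}(m)\le m^{\gamma-c}$ eventually, for some $c>0$.

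(d) If $\beta>N-1$ and $K\ge K_0$, then
$$
\limsup_{m\to\infty}\frac{\log M_{\rm MV}(m)}{\log m}\le\frac{\gamma}{N-1}+C\,\frac{\log\log K}{\log K}.
$$
The constants $c,C,K_0$ depend only on $N$ and the input law.

By Lemma 1, the same bounds, divided by $m$, hold for the generalization errors averaged over the first $m$ steps. For example, take $N=3$ and $\beta=3$. The averaged error of a student, or of the weight mean, is $m^{-2/3+o(1)}$. That of a sufficiently large vote is eventually below $m^{-5/6+\eta}$, for any given $\eta>0$.

**Theorem 2 (thermodynamic limit).** Assume the reference law, with $F$ independent of $N$, and fix an odd $K\ge3$. Let $\epsilon(t)$, $\epsilon_{\rm MV}(t)$ and $\epsilon_{\rm WM}(t)$ be the limits in probability, as $N\to\infty$, of the generalization errors after $\lfloor tN\rfloor$ steps.

(a) Under (P), these three errors remain within constant factors of one another as $t\to\infty$.

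(b) Under (T), $\rho(t)\to0$, and
$$
\epsilon(t)=t^{-1+o(1)},\qquad
\epsilon_{\rm MV}(t)=t^{-((K+1)/2)^\kappa+o(1)},\qquad
\epsilon_{\rm WM}(t)=t^{-K^\kappa+o(1)} .
$$

### B. Weight mean, and majority vote below the threshold

*Proof of Theorem 1(a).* Lemma 2 treats single students. Either combination errs only at an update of the ensemble. Hence both make at most $m^{\gamma+o(1)}$ mistakes.

At the $i$th update of the ensemble, Lemma 2 gives $l_k=i^{1/2+o(1)}$ and $|w_k|\le i^{o(1)}$ for every $k$. The update adds one of $\xi,2\xi,\dots,K\xi$ to $\sum_kw_k$. The conditional density of $\xi$ is bounded. So with probability at least $1/2$, the update leaves $|\sum_kw_k|\ge c_K$.

In that case, the weight mean errs with probability at least $i^{-\beta/2-o(1)}$ per step. An update has probability at most $i^{-\beta/2+o(1)}$ per step. So the weight mean errs at the next update with probability $i^{-o(1)}$. Counting over pairs of updates gives $M_{\rm WM}(m)\ge m^{\gamma-o(1)}$. ∎

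*Proof of Theorem 1(b).* Under the reference law, with probability at least $1/2$, we have $|\xi\cdot w_k|\ge c_K|w_k|$ for every $k$. By the symmetry $\xi\mapsto-\xi$ and the oddness of $K$, with probability at least $1/4$ a majority has $\xi\cdot w_k\le-c_K|w_k|$. The error of the vote is therefore at least $c_K\min_k\theta_k^\beta$ at late times.

Fix $\beta<p<n$ and $\eta>0$. By (4) and the bound on waiting times, the number of steps of an epoch with $|w_k|<T^{-\eta}$ is at most
$$
\Lambda^\beta\,T^{-\eta(p-\beta)}\,T^{\gamma+o(1)}=T^{1-\eta(p-\beta)+o(1)}.
$$
Here we used $\gamma(1+\beta/2)=1$. So during at least half of the epoch, the vote has error at least $\Lambda^{-\beta}T^{-\beta\eta-o(1)}$. By counting, it makes at least $T^{\gamma-\beta\eta-o(1)}$ mistakes. Let $\eta\to0$. ∎

### C. Majority vote of three or more students

*Proof of Theorem 1(c).* When the vote errs, some pair of students errs. It suffices to bound the joint mistakes of students 1 and 2 in an epoch.

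Put $\mu=\min(\theta_1,\theta_2)$ and $\delta=\gamma(1-1/n)/4$. Let $Z(\alpha)$ be the sum of $l_k^n$ over all mistakes in the epoch that a ready student $k\in\{1,2\}$ makes while $\mu\ge\alpha$. By Lemma 3(a), $Z(\alpha)\le\Lambda^nT^{\gamma+o(1)}$. We claim that, for a fixed large $A$ and all admissible $\alpha$ on a geometric grid,
$$
Z(\alpha/A)\ge(1+c)Z(\alpha)-\Lambda^nT^{\gamma-\delta+o(1)}. \tag{8}
$$

Call the pair *separated* if $|D|\ge4\alpha(l_1+l_2)$. By Lemma 3(c), the number of mistakes made while the pair is not separated is at most
$$
T^{\gamma/n+\gamma+o(1)}/Q(\alpha)\le T^{\gamma-\delta+o(1)}.
$$
Their contribution to $Z(\alpha)$ is absorbed in the last term of (8). Let $Z'(\alpha)$ be the remaining contribution.

A *descent* is a step that starts with $\mu\ge\alpha$ and leaves one student with $\theta\in[\alpha/A,4\alpha/A]$ and the other with $\theta\ge\alpha$. Suppose that $\mu\ge\alpha$, that the pair is separated, and that a ready student $k$ errs. By (iii), it lands in
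$$
2\alpha l_k/A\le|w|\le4\alpha l_k/A
$$
with probability at least $c(\alpha l_k/A)^n$. Such a landing is a descent. Indeed, neither component along $B$ doubles in one step. If the other student $k'$ also errs, separation makes it land at $|w|\ge4\alpha l_{k'}$. By counting, the number of descents is at least $c_A\alpha^nZ'(\alpha)-C\log^2T$.

After a descent, the lower student errs within $W\alpha^{-\beta}$ steps with probability at most $CW(4/A)^\beta$. Fix $A>4$ so that this is at most $1/4$. Then, with probability at least $1/2$, the other student completes the exploration of Lemma 4 before the lower one errs.

During such an exploration, $\alpha/A\le\mu<\alpha$. It therefore contributes at least $b\alpha^{-n}/2$ to $Z(\alpha/A)-Z(\alpha)$. The outcome is decided before the next descent, and at most one exploration extends beyond the epoch. By counting,
$$
Z(\alpha/A)-Z(\alpha)\ge cZ'(\alpha)-C\alpha^{-n}\log^2T .
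$$
Since $\alpha^{-n}\le\Lambda^nT^{\gamma-\delta}$, this proves (8).

Let $\bar\alpha$ be the largest admissible level. At least $c\log T$ of the levels $\bar\alpha,\bar\alpha/A,\bar\alpha/A^2,\dots$ are admissible. Iterating (8) over them gives $Z(\bar\alpha)\le\Lambda^nT^{\gamma-c}$.

By Lemma 3(b), at most $T^{\gamma+o(1)}/Q(\bar\alpha)$ mistakes are made by a student with $\theta<\bar\alpha$. This bounds the joint mistakes made while $\mu<\bar\alpha$. It also bounds the number of maximal intervals on which $\mu\ge\bar\alpha$.

Within those intervals, the bound on $Z(\bar\alpha)$ allows at most $T^{\gamma-c+o(1)}$ mistakes made when ready. By Lemma 3(a), the mistakes in any interval number at most $T^{o(1)}$ times one plus the number made when ready. The pair therefore makes at most $T^{\gamma-c}$ joint mistakes in the epoch, after decreasing $c$. Summing over epochs and pairs completes the proof. ∎

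### D. Majority vote of many students

Continue to assume $\beta>n$. Fix a small $\delta>0$ and a set $S$ of $j$ students, and put $\mu=\min_{k\in S}\theta_k$. The students are not independent. However, students at distinct positions need disjoint sets of examples in order to land near the teacher, so their chances of doing so add.

**Lemma 6.** There is a constant $C_1$ with the following property. Fix $A\ge2$ and $j\ge C_1A^n$. Let $T$ be large and $\alpha$ admissible, and suppose $\mu\ge\alpha$ at a step of the epoch. Outside an event of conditional probability $1/2$, $\mu$ falls below $\alpha/A$ within $W\alpha^{-\beta}$ steps.

*Proof.* Using the values of $l_k$ at the starting step, put
$$
r_k=\alpha l_k/A,\qquad X_k=\lceil b(\alpha l_k)^{-n}\rceil .
$$
A landing of student $k$ in $|w|<r_k$ gives $\mu<\alpha/A$. Let $\mathcal U$ be the event that no such landing occurs in the allotted time.

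Call student $k$ *isolated* if $|w_k-w_{k'}|>r_k+r_{k'}$ for all other $k'\in S$. On $\mathcal U$, Lemma 3(b) limits each student to $Q(\alpha)T^{o(1)}$ mistakes. Also $r_k^n=T^{o(1)}/Q(\alpha)$. By (5) and Lemma 1, outside an event of probability $o(1)$, each pair then has only $T^{o(1)}$ runs with $|D|\le r_k+r_{k'}$ during this time. By Lemma 3(c), student $k$ makes at most $T^{\gamma/n+o(1)}=o(X_k)$ mistakes while not isolated.

Call a mistake *productive* if the student is ready and isolated. By Lemma 4, the probability that $\mathcal U$ occurs and student $k$ makes fewer than $X_k/4$ productive mistakes is at most $1/8+o(1)$. By Markov's inequality, this happens for more than half of $S$ with probability at most $1/4+o(1)$.

Let $V$ be the sum of $r_k^n$ over all productive mistakes in the allotted time. Outside the exceptional event just described, $\mathcal U$ implies
$$
V\ge jbA^{-n}/8. \tag{9}
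$$

At any step, the events $\{|w_k+\xi|<r_k\}$ are disjoint for the isolated students. By (iii), the conditional probability of a successful landing is therefore at least $c$ times the conditional mean of the increment of $V$. This constant does not depend on $j$ or $A$. The increments of $V$ are at most one for large $T$.

Apply Lemma 1 with $x=4$, once to $V$ and once to the number of successful landings. Outside an event of probability $4e^{-4}$, $\mathcal U$ implies $V\le C$. This contradicts (9) if $C_1$ is large. Hence $\Pr(\mathcal U)\le1/4+4e^{-4}+o(1)<1/2$. ∎

*Proof of Theorem 1(d).* Let $h$ be the largest integer with $C_12^{nh}\le j$, and put $A=2^h$. Let $\tau(\alpha)$ be the number of steps of the epoch with $\mu\ge\alpha$. Let $U(\alpha)$ be the number of steps at which $\mu$ passes from below $\alpha$ to at least $\alpha$.

Such a passage requires a mistake by the student attaining the minimum. By counting,
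$$
U(\alpha)\le C\sum_{m\in[T,2T)}\mu^\beta\,\mathbf 1\{\mu<\alpha\}+\log^2T. \tag{10}
$$

For admissible $\alpha$, cover the steps with $\mu\ge\alpha$ by disjoint intervals of length $\lceil W\alpha^{-\beta}\rceil$. Each interval starts at the first such step not yet covered. By Lemma 6, each interval reaches $\mu<\alpha/A$ with conditional probability at least $1/2$. Between two successes, $\mu$ must pass upward through $\alpha/A$. By counting,
$$
\alpha^\beta\tau(\alpha)\le C\big(U(\alpha/A)+\log^2T\big). \tag{11}
$$
The constants in (10) and (11) do not depend on $h$ or $j$.

Let $\alpha_0=T^{-1/\beta+\delta/n}$ be the smallest admissible level, and put $\alpha_i=2^i\alpha_0$. Define
$$
Y_i=T\alpha_0^\beta+\sum_{0\le i'<i}\alpha_{i'}^\beta\,\tau(\alpha_{i'}).
$$
Thus $Y_i=Y_0=T^{\beta\delta/n}$ for $i\le0$. At $\alpha=\alpha_i$, the sum in (10) is at most $2^\beta Y_i$. Hence $U(\alpha_i)\le CY_i$. For admissible $\alpha_i$, (11) now gives
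$$
Y_{i+1}\le Y_i+CY_{i-h}. \tag{12}
$$

Put $\lambda=1+2(\log h)/h$. For large $h$ we have $\lambda-1\ge C\lambda^{-h}$. Induction in (12) then yields $Y_i\le Y_0\lambda^{i+h}$ for $i\ge-h$, up to the last admissible level $\alpha_I$. Since $I\le\log_2T$,
$$
Y_I\le T^{\beta\delta/n+3(\log h)/h+o(1)} .
$$

We now count the steps at which all of $S$ errs. Those with $\mu<\alpha_I$ number at most $CY_I$, by the argument for (10). The others lie in at most $1+U(\alpha_I)\le CY_I$ intervals on which $\mu\ge\alpha_I$. By Lemma 3(b), a student makes at most $Q(\alpha_I)T^{o(1)}=T^{\gamma/n+\delta+o(1)}$ mistakes in each such interval. The total is at most
$$
T^{\gamma/n+(1+\beta/n)\delta+3(\log h)/h+o(1)} .
$$
When the vote errs, all of some set of size $j$ errs. Sum over these finitely many sets and over epochs, and let $\delta\to0$. Since $h\sim(\log_2K)/n$, this proves (d). ∎

### E. Thermodynamic limit

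*Proof of Theorem 2.* The generalization errors are continuous functions of the order parameters, so Lemma 5 gives their limits. Computing the norm of the mean of the $w_k$ gives
$$
\epsilon_{\rm WM}=\epsilon\Big(\theta\sqrt{\rho+(1-\rho)/K}\Big). \tag{13}
$$

If $j$ students all err, so does their mean. Conversely, given $v$, the students' Gaussian fields are independent conditionally on a common Gaussian factor. By Jensen's inequality, $j$ given students all err with probability at least $\mathbb E\Phi(-u)^j$.

For each $\eta>0$ and all $u\ge0$, we have $\Phi(-u)^j\ge c_{\eta,j}\Phi(-(1+\eta)\sqrt j\,u)$. Therefore
$$
c_{\eta,j}\,\epsilon\Big(\frac{\theta}{(1+\eta)\sqrt j}\Big)\le\epsilon_{\rm MV}\le\binom Kj\,\epsilon\Big(\theta\sqrt{\rho+(1-\rho)/j}\Big). \tag{14}
$$
Under (P), $\epsilon(\theta)$ is comparable to $\theta^\beta$ for small $\theta$. So (13) and (14) prove (a).

Assume (T) from now on. Then $\epsilon(\chi\theta)/\epsilon(\theta)\to0$ as $\theta\to0$, for every fixed $\chi\in(0,1)$. By Lemma 5,
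$$
\frac{\epsilon_2}{\epsilon}\le\frac{\epsilon\big(\theta\sqrt{(1+\rho_*)/2}\big)}{\epsilon(\theta)}\longrightarrow0 .
$$
Since $\Phi(-v/\theta)$ decreases in $v$, we have $\dot a\le\epsilon\,\mathbb Ev$. Together with $\varphi(u)\le(1+u)\Phi(-u)$, this shows that $G(\theta)\le C$ for $\theta\le1$. At late times, (7) therefore gives
$$
0\le-\dot\theta/\theta\le Ca\,\epsilon/\sigma^2. \tag{15}
$$
It follows that $\int^\infty\epsilon\,\sigma^{-2}\,dt=\infty$. If $a$ is bounded, use (15) and $\theta\to0$. If $a$ is unbounded, use $\dot a\le C\epsilon$ and $\sigma\le1$. Equation (6) now yields $\rho\to0$.

It remains to find the rate for one student. Since $\sigma=a\theta$ and $a$ is eventually bounded below, (15) implies $-d\theta^2/dt\le C\epsilon(\theta)$. Considering the time needed to pass from $(1+\eta)\theta$ to $\theta=\theta(t)$, we obtain
$$
t\ge c\,\eta\,\theta^2/\epsilon\big((1+\eta)\theta\big). \tag{16}
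$$

In the other direction, $F(\theta/2)\le\epsilon(\theta/2)/\Phi(-1)=o(\epsilon(\theta))$. Hence, from some time $t_0$ on,
$$
\dot a\ge\tfrac12\theta\big(\epsilon(\theta)-F(\theta/2)\big)\ge\tfrac14\theta\,\epsilon(\theta).
$$
We may take $\theta$ to be decreasing after $t_0$. Then
$$
1/\theta\ge a\ge\tfrac14(t-t_0)\,\theta\,\epsilon(\theta). \tag{17}
$$
Take logarithms in (16) and (17), use (T), and let $\eta\to0$. This gives $-\log\epsilon(t)\sim\log t$. The exponents of the ensemble follow from (13), (14), (T) and $\rho\to0$. ∎

## V. DISCUSSION

Both theorems rest on the students making their mistakes on different examples, although they all see the same stream. The reason for this differs between the two regimes.

In fixed dimension, a landing at distance $r$ from the teacher's axis has probability of order $r^n$. It holds the student for a time proportional to $r^{-\beta}$. For $\beta>n$, rare close landings account for most of the elapsed time, as in Bouchaud's trap model [11]. Mistakes then come in bursts, and Theorem 1(c) shows that the bursts of different students rarely overlap. A vote discards a student that is in a burst, whereas the weight mean inherits a fraction of its displacement. The pocket algorithm [12] and the voted perceptron [13] also exploit long survival times, but they do so by recording them. The ensemble studied here stores no such record.

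In the thermodynamic limit, the errors are self-averaging. With a thin margin, a mistake requires an exceptionally large fluctuation of one student's field, and such mistakes are rarely shared. By (6), the correlation between the students' deviations from the teacher then disappears. The weight mean fails only when all $K$ fields are large on average, whereas the vote fails when $(K+1)/2$ of them are large. The ranking of the two methods is thus opposite to that in Theorem 1(c).

Our results compare an ensemble with its own members, and not with the best possible single learner. For instance, Hebbian learning can exploit the symmetry of the reference law about $B$, although it is generally inconsistent for the larger class of laws in Theorem 1. There is therefore no conflict with the simulation argument of [5].

Several cases remain open. Theorem 1 does not treat $N=2$, or the vote at $\beta=N-1$. Above the threshold, it bounds the exponent of the vote but does not determine it. The term $\gamma/(N-1)$ comes from runs in which nearly equal transverse weights are updated together. Differences among the $l_k$ may shorten these runs, and we do not know whether the exponent tends to zero as $K\to\infty$. Finally, Theorem 1 concerns mistakes and time-averaged errors, not the error at a prescribed step.

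## VI. CONCLUSION

We analyzed ensembles of online perceptrons that share their noiseless examples and differ only in initial conditions. For fixed $N\ge3$ and power-law margins, the weight mean has the mistake exponent of a single student. The majority vote has this exponent when $\beta<N-1$ and a strictly smaller one when $\beta>N-1$. In the thermodynamic limit, with a hard margin and Gaussian transverse inputs, the ensemble multiplies the exponent of the generalization error by $K$ for the weight mean and by $(K+1)/2$ for the vote. The value of variety among students therefore depends on the inputs near the teacher's boundary, and not only on the learning rule.
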